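# Beyond Majority Vote: The Exact Rate of Black-Box Error Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that errs with probability $\varepsilon<1/2$ on $n$ i.i.d. observations is usually made reliable by repeating it on fresh data and taking a majority or a median. We show that this is suboptimal for every $n\ge2$ and every $\varepsilon$, and we give an optimal replacement. The best error exponent equals the least Chernoff information between two distributions that $n$ observations can distinguish with error $\varepsilon$. A convex program that reweights the observations attains it, for every algorithm and on every sample space. For $\varepsilon=1/3$ and large $n$, the cost of reaching error $\delta\to0$ falls from $17.0\,n\log(1/\delta)$ observations to between $11.7$ and $14.9$ times $n\log(1/\delta)$. As $\varepsilon\to0$, the cost is halved. In that limit the method also amplifies Hilbert-space estimators, with vanishing loss in both radius and exponent.

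## 1 Introduction

Guarantees in learning and testing are commonly stated at a constant error probability, such as $\varepsilon=1/3$, because a generic reduction makes the error as small as desired [1, 2]. Suppose the algorithm needs $n$ observations and $m=tn$ are available. We run it on $\lfloor t\rfloor$ disjoint batches and report the majority answer, or the median if the answer is a number. For a binary answer, the error is then at most

$$
e^{-\lfloor t\rfloor\Gamma_{\rm maj}},\qquad \Gamma_{\rm maj}=\frac12\log\frac1{4\varepsilon(1-\varepsilon)}. \tag{1}
$$

This paper asks whether the exponent in (1) is the best that a generic reduction can achieve. Majority is the right way to combine independent runs. However, runs may share observations, and the pattern of their answers may say more than the tally does. To our knowledge, neither a better general exponent nor a matching lower bound was known for any $n\ge2$.

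**Main Result.** Let $\delta^*(n,m,\varepsilon)$ be the smallest error that can be guaranteed with $m$ observations, given an arbitrary algorithm with error at most $\varepsilon$ on $n$ observations. In Section 4 we prove that

$$
\delta^*(n,m,\varepsilon)=e^{-t(\Gamma_n(\varepsilon)+o(1))},\qquad \Gamma_n(\varepsilon)=n\inf_{P,Q}C(P,Q), \tag{2}
$$

as $t=m/n\to\infty$, uniformly in $n$. Here $C$ is the Chernoff information, and the infimum is over pairs that some test distinguishes from $n$ observations with both errors at most $\varepsilon$. Thus the worst case is a test between two known distributions. Composite hypotheses, large sample spaces and ignorance of how the algorithm works cost nothing further in the exponent.

In Section 5 we show that $\Gamma_n=\Gamma_{\rm maj}$ only when $n=1$. Write $L=\log(1/\varepsilon)$ and $\Gamma_\infty=\lim_n\Gamma_n$. The exponents compare as follows.

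| | Majority vote | Optimal exponent $\Gamma_\infty$ |
|---|---|---|
| $\varepsilon=1/3$ | $0.0589$ | between $0.0674$ and $0.0853$ |
| $\varepsilon\to0$ | $L/2+O(1)$ | $L-\log L+O(1)$ |

For small $\varepsilon$, therefore, $t$ times more data gives error $(\Theta(\varepsilon L))^t$ in place of roughly $(4\varepsilon)^{t/2}$.

The optimal procedure evaluates the algorithm on overlapping subsamples. For each candidate answer, it asks how much the observations must be reweighted before the opposing votes have weight at most $\varepsilon$, and it returns the cheaper answer. The cost of the correct answer has an exponential tail. The two costs cannot both be small, because the two reweightings would then form a pair contradicting the definition of $\Gamma_n$.

**Other approaches to error reduction.** Niemiro and Pokarowski [3] optimized constants within the median scheme. Voting over all $n$-subsets gives a U-statistic, for which Hoeffding's inequality [4] again yields (1). Improvements are known when the problem has structure. Minsker [5, 6] showed that overlapping subsamples sharpen the median of means under moment conditions, and tailored distribution testers can beat repetition by more than a constant factor [7]. For vector estimates, the geometric median [8] and its metric analogues [9] combine independent runs at the price of a larger radius.

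Our procedure is a form of empirical likelihood [10], which has been applied to U-statistics before [11]. Large-deviation optimality of such tests was studied by Hoeffding [12] for finite alphabets and by Kitamura [13] for linear moment conditions. We need a bound for a polynomial constraint that holds uniformly over all kernels and distributions. Theorem 1 supplies it.

## 2 Error Reduction for Sampling Algorithms

**Amplifiers.** The observations $X_1,\dots,X_m$ are i.i.d. from an unknown law $P$ on a measurable space $\mathcal X$. A base algorithm $A:\mathcal X^n\to\{0,1\}$ returns an unknown correct answer $y$ with probability at least $1-\varepsilon$, where $0<\varepsilon<1/2$. If $A$ is randomized, we attach an independent seed to each observation and let $A$ use the seed of its first argument.

An *amplifier* receives $A$, $\varepsilon$ and the $m\ge n$ observations, and returns an answer. We define $\delta^*(n,m,\varepsilon)$ as the infimum over amplifiers of the worst-case error over all such $(\mathcal X,P,A,y)$. Our amplifiers only call $A$ on subsamples. Our lower bound also covers amplifiers that inspect $A$ and the data freely. Throughout, $t=m/n$, $L=\log(1/\varepsilon)$, and logarithms are natural.

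**The Two-Point Exponent.** For distributions on a finite set, the Chernoff information [14] can be written as

$$
C(P,Q)=\min_R\max\{\mathrm{KL}(R\|P),\,\mathrm{KL}(R\|Q)\}.
$$

Call $(P,Q)$ *$n$-separated* if a possibly randomized test distinguishes $P^n$ from $Q^n$ with both errors at most $\varepsilon$. The infimum in (2) is over all $n$-separated pairs on finite sets. Lemma 7 in the appendix shows that $\Gamma_n$ converges to $\Gamma_\infty=\sup_n\Gamma_n<\infty$.

**The Reweighted Vote.** Let $\mathcal S$ be the set of ordered $n$-tuples of distinct indices in $[m]$, and let $X_S$ be the subsample indexed by $S$. For $f:\mathcal X^n\to\{0,1\}$ and weights $w\in(0,\infty)^m$, put

$$
U_f(w)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}f(X_S)\prod_{i\in S}w_i,\qquad V(w)=\frac1m\sum_{i=1}^m w_i .
$$

The *cost* of $f$ is

$$
D(f)=\inf\Big\{-\sum_{i=1}^m\log w_i\;:\;U_f(w)\le\varepsilon,\ V(w)\le1\Big\}. \tag{3}
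$$

The constraint on $V$ is an inequality, which leaves room for mass outside the sample. The AM–GM inequality gives $D(f)\ge0$, and the choice $w_i=\varepsilon^{1/n}$ gives $D(f)\le tL$.

Let $D_y=D(\mathbf 1\{A\ne y\})$. The *reweighted vote* returns $1$ if $D_0>D_1$, and $0$ otherwise. Problem (3) is convex in the variables $\log w_i$.

**Blocks.** As in [6], we may group the data into blocks of $\lceil n/b\rceil$ observations and treat each block as one observation. The base algorithm then reads $b$ observations, and $t$ is replaced by some $t'$ with

$$
\frac{n}{n+b}\,t-1\le t'\le t. \tag{4}
$$

The reweighted vote now makes at most $(bt)^b$ calls to $A$, whatever the value of $n$.

## 3 Reweighting: From the Sampling Distribution to the Votes

The guarantee on $A$ concerns the unknown law $P$, while (3) involves only the observed votes. The following inequality connects them.

**Theorem 1.** *Let $f:\mathcal X^n\to\{0,1\}$ be measurable, with $\mathbb E f(X_1,\dots,X_n)\le\varepsilon$. Then*

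$$
\mathbb E\,e^{D(f)}\le1+tL .
$$

The bound depends on neither the sample space nor $f$, and it involves $n$ only through $m/n$.

**Intuition for Theorem 1.** The proof is in Appendix A.1; this paragraph only describes the idea. Suppose the sample looks as if it came from another law $R$. This has probability about $e^{-m\,\mathrm{KL}(R\|P)}$. The importance weights $w_i=(dP/dR)(X_i)$ restore the original law, so they nearly satisfy both constraints in (3), at a cost of about $m\,\mathrm{KL}(R\|P)$. Hence a sample of cost $u$ should have probability about $e^{-u}$.

On a large space there are too many laws $R$ for a union bound. The proof instead tilts the joint law of the whole sample and uses its sequential likelihood ratios as weights. Only one Lagrange multiplier then remains to be averaged out, a device also used for linear constraints in [15].

## 4 The Optimal Error Exponent

Theorem 1 controls the cost of the correct answer. Lemma 8 in the appendix shows that, on every sample, the larger of $D_0$ and $D_1$ is at least about $t\Gamma_n$. Together they give our main result.

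**Theorem 2.** *For every base algorithm with error at most $\varepsilon$ and every $m\ge n$, the reweighted vote errs with probability at most*

$$
(1+tL)\exp\Big(-\max\big\{t\Gamma_n(\varepsilon)-n\sqrt{t/\varepsilon},\ t\Gamma_{\rm maj}\big\}\Big). \tag{5}
$$

*Moreover, for each fixed $\varepsilon$,*

$$
\lim_{t_0\to\infty}\ \sup_{n\ge1,\ m\ge t_0n}\ \Big|\frac nm\log\frac1{\delta^*(n,m,\varepsilon)}-\Gamma_n(\varepsilon)\Big|=0. \tag{6}
$$

The uniformity in $n$ comes from using blocks. For any $\eta>0$, a number of blocks depending only on $\varepsilon$ and $\eta$ achieves exponent $\Gamma_n-\eta$. The number of calls is then polynomial in $\log(1/\delta)$, where $\delta$ is the target error. The procedure never needs the value of $\Gamma_n$.

The reweighted vote is monotone in the votes, so it can also replace the median.

**Corollary 3.** *Let $A$ be real-valued, and suppose it lies in an unknown closed interval $G$ with probability at least $1-\varepsilon$. There is an amplifier that misses $G$ with probability at most twice (5). The optimal error for this problem also satisfies (6).*

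## 5 The Gap to Majority Vote

It remains to see how much larger $\Gamma_n$ is than $\Gamma_{\rm maj}$.

**Proposition 4.**

*(a) For every $\varepsilon\in(0,1/2)$, we have $\Gamma_1=\Gamma_{\rm maj}$ and $\inf_{n\ge2}\Gamma_n>\Gamma_{\rm maj}$.*

*(b) For even $n$ and for $n=\infty$, we have $0.0674\le\Gamma_n(1/3)\le0.0853$.*

*(c) If $L>1$, then $L-\log L-4\le\Gamma_\infty(\varepsilon)\le L-\log L$.*

The upper bounds come from an algorithm that reads $n$ bits and answers $1$ if any of them is a one.

The same algorithm shows that overlap alone is not enough. Let ones be so rare that it answers $1$ with probability $\varepsilon$, and let $k=\lceil t\log2\rceil\le\lfloor t\rfloor$. With probability at least $\varepsilon^k$, the sample contains at least $k$ ones. The fraction of $n$-subsets avoiding them is then at most $(1-n/m)^k<1/2$. So the plain vote over all $n$-subsets has exponent at most $(\log2)L$.

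**A Linear-Time Amplifier for Small $\varepsilon$.** The rate in part (c) can be reached without solving (3). Push the observations onto a stack one at a time, and do the following after each push.

1. If the stack has at least $n$ entries, label the top entry with the answer of $A$ on the top $n$ entries.
2. If the top two entries both have labels and these differ, delete the top $n+1$ entries.

At the end, return the label of the top entry.

For $n=1$ this is the Boyer–Moore majority algorithm [16]. For larger $n$, it certifies a wrong run at the price of $n+1$ observations, where two disjoint runs would use $2n$. The same cancellation gives the elementary two-colour case of the Alon–Frankl–Lovász matching theorem [17].

**Proposition 5.** *Let $k\ge1$ be an integer and $m=k(n+1)-1$. The stack procedure makes at most $m$ calls to $A$ and errs with probability at most*

$$
e\,\varepsilon\,\big(2e(n+1)\varepsilon\big)^{k-1}.
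$$

Applying it with about $L$ blocks gives the lower bound in Proposition 4(c).

## 6 Estimates in Hilbert Space

Now let $A$ take values in a separable Hilbert space, with $\mathbb P(\|A-\theta\|>r)\le\varepsilon$ for an unknown $\theta$. For $\varepsilon<\alpha<1/2$, the geometric median of independent runs is guaranteed radius $r(1-\alpha)/\sqrt{1-2\alpha}$ with exponent $\alpha L+O(1)$ [8]. To keep the radius below $(1+\eta)r$, this guarantee must settle for an exponent of order $\sqrt\eta\,L$. Reweighting removes the tradeoff.

**Theorem 6.** *For every $\eta\in(0,1)$ there are $\varepsilon_0$, $n_0$ and $t_0$, depending only on $\eta$, with the following property. Given $r>0$, $\varepsilon\le\varepsilon_0$, $n\ge n_0$ and $m\ge t_0n$, there is an amplifier whose output $T$ satisfies*

$$
\mathbb P\big(\|T-\theta\|>(1+\eta)r\big)\le\varepsilon^{(1-\eta)m/n}
$$

*whenever $\mathbb P(\|A-\theta\|>r)\le\varepsilon$.*

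Two distant points encode a binary answer. By Theorem 2 and Proposition 4(c), no amplifier has exponent above $L$, even if the radius may grow by any fixed factor.

## 7 Discussion

**Minimax Error Exponents.** Let $\varepsilon_n$ be the minimax error for testing between two arbitrary families of distributions from $n$ observations. Proposition 5 gives, for every $n$,

$$
\liminf_{m\to\infty}\frac{\log(1/\varepsilon_m)}m\ \ge\ \frac{\log(1/\varepsilon_n)-\log(2e(n+1))}{n+1}.
$$

Taking the upper limit in $n$ shows that $\lim_m m^{-1}\log(1/\varepsilon_m)$ always exists in $[0,\infty]$. No convexity or compactness is needed. Majority vote only places the upper and lower limits within a factor of two.

**Conclusion.** We have characterized the optimal rate of error reduction and given a procedure that attains it. We have not found a closed form for $\Gamma_\infty$. We conjecture that the upper bound (8) below is exact, which would make the optimal constant about $11.74$ at $\varepsilon=1/3$. At that error level, the second-order term in (5) also means that our bound improves on majority vote only for large $t$. For small $\varepsilon$, Proposition 5 gives a gain after only a few runs' worth of data.

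## A Technical Results

### A.1 The Cost of the Correct Answer

**Proof of Theorem 1.** Write $U=U_f$ and $D=D(f)$. Let $\Omega$ be the event that $f(X_S)=1$ for some $S$. Outside $\Omega$ we have $D=0$. On $\Omega$, define for $\nu\in[0,t]$

$$
F_\nu=\inf_{w}\Big\{-\sum_i\log w_i+\nu\log\frac{U(w)}\varepsilon+(m-n\nu)\log V(w)\Big\}.
$$

This depends on the data only through the finitely many bits $f(X_S)$. It is concave in $\nu$, being an infimum of affine functions. AM–GM gives $F_0=0$, and the choice $w\equiv1$ gives $F_\nu\le\nu L$.

*Step 1: a fixed multiplier.* We show that $Z=\mathbb E[\mathbf 1_\Omega e^{F_\nu}]\le1$. Assume $Z>0$, and let $R$ be the law with density $\rho=\mathbf 1_\Omega e^{F_\nu}/Z$ with respect to $P^m$. Put $\rho_i=\mathbb E[\rho\mid X_1,\dots,X_i]$. Let $k_i=\rho_i/\rho_{i-1}$ when $\rho_{i-1}>0$, and $k_i=1$ otherwise. Then $\rho=\prod_ik_i$, and each $k_i$ is a function of $X_1,\dots,X_i$ that integrates to one over $X_i$.

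Under $R$, the weights $w_i=1/k_i$ are almost surely positive and finite. For any tuple $S$ of distinct indices and any $g\ge0$,

$$
\mathbb E_R\Big[g(X_S)\prod_{i\in S}w_i\Big]\le\mathbb E\Big[g(X_S)\prod_{i\notin S}k_i\Big]=\mathbb E\,g(X_S).
$$

The equality follows by integrating out the coordinates outside $S$ in decreasing order. In particular, $\mathbb E_RU(w)\le\varepsilon$ and $\mathbb E_RV(w)\le1$.

These weights satisfy $-\sum_i\log w_i=\log\rho=F_\nu-\log Z$. Inserting them in the definition of $F_\nu$ gives, $R$-almost surely,

$$
Z\le(U(w)/\varepsilon)^{\nu}\,V(w)^{m-n\nu}.
$$

Let $s=\nu+(m-n\nu)>0$. The weighted AM–GM inequality gives

$$
Z^{1/s}\le\frac{\nu\,U(w)/\varepsilon+(m-n\nu)V(w)}s .
$$

The right side has $R$-expectation at most one, so $Z\le1$.

*Step 2: averaging over the multiplier.* Fix a sample in $\Omega$. Both $\log U$ and $\log V$ are convex in $(\log w_i)$, and small weights are strictly feasible in (3). By Lagrange duality, there are $\nu^*,\mu^*\ge0$ with

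$$
D=\inf_w\Big\{-\sum_i\log w_i+\nu^*\log\frac{U(w)}\varepsilon+\mu^*\log V(w)\Big\}.
$$

Multiplying $w$ by $e^c$ changes the expression in braces by $c(n\nu^*+\mu^*-m)$. Since the infimum is finite, $\mu^*=m-n\nu^*$. Thus $\nu^*\in[0,t]$ and $D=F_{\nu^*}\le\nu^*L$. If $D>0$, concavity yields

$$
\int_0^te^{F_\nu}\,d\nu\ge\int_0^{\nu^*}e^{\nu D/\nu^*}\,d\nu=\frac{\nu^*}D(e^D-1)\ge\frac{e^D-1}L .
$$

Hence $e^D\le1+L\int_0^t\mathbf 1_\Omega e^{F_\nu}d\nu$ on every sample. Take expectations and apply Step 1. ∎

### A.2 The Optimal Exponent

We need three lemmas. The first concerns the dependence of $\Gamma_n$ on $n$.

**Lemma 7.** *For all positive integers $n$ and $b$,*

$$
\Gamma_n\ge\frac n{b\lceil n/b\rceil}\,\Gamma_b . \tag{7}
$$

*Consequently $\Gamma_n\to\Gamma_\infty=\sup_b\Gamma_b$. Let $I(\lambda,\mu)=\lambda\log(\lambda/\mu)-\lambda+\mu$ and $\lambda_0=-\log(1-\varepsilon)$. Then*

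$$
\Gamma_\infty\le\inf_{\lambda>0}\max\{I(\lambda,\lambda_0),\,I(\lambda,L)\}. \tag{8}
$$

*Proof.* Let $g=\lceil n/b\rceil$. If $(P,Q)$ is $n$-separated, then $(P^g,Q^g)$ is $b$-separated, and $C(P^g,Q^g)\le g\,C(P,Q)$. This proves (7), and hence $\liminf_n\Gamma_n\ge\sup_b\Gamma_b$.

For (8), take $P=\mathrm{Ber}(1-e^{-\lambda_0/n})$ and $Q=\mathrm{Ber}(1-e^{-L/n})$. The test that looks for a one has both errors equal to $\varepsilon$. With $R=\mathrm{Ber}(\lambda/n)$, we have $n\,\mathrm{KL}(R\|P)\to I(\lambda,\lambda_0)$ and $n\,\mathrm{KL}(R\|Q)\to I(\lambda,L)$. ∎

**Lemma 8.** *On every sample,*

$$
\max\{D_0,D_1\}\ge\max\big\{t\Gamma_n-n\sqrt{t/\varepsilon},\ t\Gamma_{\rm maj}\big\}.
$$

*Proof.* For $y\in\{0,1\}$, let $w^y$ be feasible for $D_y$, with objective value $c_y$. Put

$$
K=\sqrt{t\varepsilon},\qquad \kappa=\Big(1+\frac{n^2K}{2m\varepsilon}\Big)^{-1/n}.
$$

On the set $[m]\cup\{*_0,*_1\}$, let $P_y$ give mass $\kappa\min\{w^y_i,K\}/m$ to each $i\in[m]$, and the remaining mass to $*_y$.

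Consider the following test on $n$ letters. If a star appears, it returns the index of the first star. If the letters form a tuple $S\in\mathcal S$, it returns $A(X_S)$. Otherwise it returns $0$.

Under $P_y^n$, the test can err only when no star appears. Tuples in $\mathcal S$ contribute at most $\kappa^n\varepsilon$ to its error, since $|\mathcal S|\le m^n$. Star-free tuples with a repeated letter have total mass at most $\kappa^n\binom n2K/m$. By the choice of $\kappa$, the sum is at most $\varepsilon$. So $(P_0,P_1)$ is $n$-separated.

Let $R$ be uniform on $[m]$. Using $\max\{\log x,0\}\le x/e$ and $V(w^y)\le1$,

$$
m\,\mathrm{KL}(R\|P_y)\le c_y+\frac m{eK}+m\log\frac1\kappa\le c_y+\frac m{eK}+\frac{nK}{2\varepsilon}\le c_y+n\sqrt{t/\varepsilon}.
$$

Since $t\Gamma_n\le m\,C(P_0,P_1)$, the first bound follows.

For the second, choose $y$ so that a fraction $\tau\ge1/2$ of the tuples vote against it. Let $u\le\varepsilon$ be the value of $U_{\mathbf 1\{A\ne y\}}(w^y)$. By Maclaurin's inequality, the average of $\prod_{i\in S}w^y_i$ over $\mathcal S$ is at most $V(w^y)^n\le1$. The average of $-\log\prod_{i\in S}w_i^y$ is $c_y/t$. Applying Jensen's inequality separately to the two groups of tuples gives

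$$
\frac{c_y}t\ge\tau\log\frac\tau u+(1-\tau)\log\frac{1-\tau}{1-u}\ge\Gamma_{\rm maj}.\qquad∎
$$

The last lemma is a uniform version of the usual change-of-measure bound.

**Lemma 9.** *For every integer $h\ge2$ and every $\gamma>0$, there is $k_0(h,\gamma)$ with the following property. On a finite set, let $R$ be a distribution and let $P_1,\dots,P_h$ be measures of mass at most one, with $\sum R\log(R/P_j)\le c$ for all $j$. Then there is a distribution $R'\le2R$ such that, for every $k\ge k_0$, a draw $x\sim(R')^k$ satisfies*

$$
\min_jP_j^k(x)\ge(R')^k(x)\,e^{-k(c+\gamma(c+1))}
$$

*with probability at least $1/2$.*

*Proof.* Note that $c\ge0$. Let $\ell_j=\log(R/P_j)$. From $\mathbb E_Re^{-\ell_j}\le1$ we get $\mathbb E_R\ell_j^-\le1$ and $\mathbb E_R(\ell_j^-)^2\le2$. Hence $\mathbb E_R\ell_j^+\le c+1$.

Fix $\xi\in(0,1/2]$. By Markov's inequality, the event $H=\{\max_j\ell_j\le h(c+1)/\xi\}$ has $R(H)\ge1-\xi$. Let $R'=R(\cdot\mid H)$. Cauchy–Schwarz gives $\mathbb E_R[\ell_j\mathbf 1_H]\le c+\sqrt{2\xi}$. Therefore

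$$
\mathbb E_{R'}\log\frac{R'}{P_j}\le\frac{c+\sqrt{2\xi}}{1-\xi}+2\xi,
$$

$$
\mathrm{Var}_{R'}\log\frac{R'}{P_j}\le\frac{h^2(c+1)^2}{\xi^2}+4\le\frac{2h^2(c+1)^2}{\xi^2}.
$$

Choose $\xi$, depending only on $\gamma$, so that the first bound is at most $c+\gamma(c+1)/2$ for all $c\ge0$. By Chebyshev's inequality and a union bound over $j$, the conclusion fails with probability at most $8h^3/(\xi^2\gamma^2k)$. ∎

**Proof of Theorem 2.** Let $y$ be the correct answer. If the reweighted vote errs, then $D_y=\max\{D_0,D_1\}$. So (5) follows from Lemma 8, Theorem 1 and Markov's inequality.

For achievability in (6), fix $\gamma>0$ and choose $b$ with $\Gamma_b\ge\Gamma_\infty-\gamma$. Choose $n_0$ such that $n\Gamma_b/(n+b)\ge\Gamma_\infty-2\gamma$ for $n\ge n_0$. For these $n$, use the reweighted vote with $b$ blocks. By (4) and (5), its exponent is at least $\Gamma_\infty-3\gamma\ge\Gamma_n-3\gamma$ once $t$ exceeds a threshold independent of $n$. For the finitely many $n<n_0$, apply (5) directly.

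For the converse, take an $n$-separated pair with $n\,C(P,Q)\le c:=\Gamma_n+\gamma$, and use its test as the base algorithm. Any amplifier is then a test between $P^m$ and $Q^m$, and hence also between $P^{nk}$ and $Q^{nk}$ for $k=\lceil t\rceil$. Its two errors sum to at least $\sum_x\min\{P^{nk}(x),Q^{nk}(x)\}$. Let $R$ attain $C(P,Q)$. Lemma 9, applied to $P^n$, $Q^n$ and $R^n$, gives

$$
\delta^*(n,m,\varepsilon)\ge\tfrac14e^{-k(c+\gamma(c+1))}\qquad\text{for }k\ge k_0(2,\gamma).
$$

Since $c\le\Gamma_\infty+\gamma$ for all $n$ and $\gamma$ is arbitrary, (6) follows. ∎

**Proof of Corollary 3.** For each real $u$, apply the reweighted vote to $\mathbf 1\{A>u\}$. Changing a vote from $0$ to $1$ can only increase $D_0$ and decrease $D_1$. So the decision is nonincreasing in $u$. It equals $1$ below the smallest observed output and $0$ at the largest. Let $T$ be the smallest observed output at which the decision is $0$.

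Write $G=[g_-,g_+]$. If $T>g_+$, the reweighted vote errs for the binary algorithm $\mathbf 1\{A>g_+\}$. If $T<g_-$, it errs for $\mathbf 1\{A\ge g_-\}$. Both algorithms have error at most $\varepsilon$, so a union bound gives the first claim. The same argument works with blocks. The converse holds because binary answers are a special case. ∎

### A.3 Comparison with Majority Vote

**Proof of Proposition 5.** The entries beneath a given entry do not change while it remains on the stack, so its label remains valid. After each step, all labels on the stack agree.

Suppose there are $j$ deletions. Then $j\le k-1$, and the final stack has $(k-j)(n+1)-1\ge(k-j)n$ entries. In particular, the output is defined.

Each deleted group contains two windows of $n$ entries with different answers, so one of them is wrong. If the output is wrong, the final stack contains $k-j$ further disjoint wrong windows. This gives $k$ disjoint wrong windows. Their indices are determined by the deletion times and one binary choice per deletion.

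Any fixed $k$ disjoint windows are all wrong with probability at most $\varepsilon^k$. For $k\ge2$, the number of choices is at most

$$
\sum_{j\le k-1}\binom mj2^j\le\Big(\frac{2em}{k-1}\Big)^{k-1}\le e\,\big(2e(n+1)\big)^{k-1}.
$$

The case $k=1$ is immediate. ∎

**Proof of Proposition 4.** By Jensen's inequality, the average of $\mathrm{KL}(R\|P)$ and $\mathrm{KL}(R\|Q)$ is at least $-\log\sum\sqrt{PQ}$. Thus

$$
C(P,Q)\ge-\log\sum\sqrt{PQ}. \tag{9}
$$

*(a)* Let $(P,Q)$ be $n$-separated, and write $p=P^n$ and $q=Q^n$. Let $\varphi$ be the probability that the test chooses $Q$. Its errors are $\alpha=\sum\varphi p$ and $\beta=\sum(1-\varphi)q$. With $c=\sqrt{(1-\varepsilon)/\varepsilon}$, expanding the squares gives

$$
\frac1c\sum\varphi\,(c\sqrt p-\sqrt q)^2+\frac1c\sum(1-\varphi)(\sqrt p-c\sqrt q)^2+\Big(c-\frac1c\Big)(2\varepsilon-\alpha-\beta)=2\Big(e^{-\Gamma_{\rm maj}}-\sum\sqrt{pq}\Big).
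$$

All three terms on the left are nonnegative, and $\sum\sqrt{pq}\ge e^{-nC(P,Q)}$ by (9). So $\Gamma_n\ge\Gamma_{\rm maj}$. For $n=1$, the pair $\mathrm{Ber}(\varepsilon)$, $\mathrm{Ber}(1-\varepsilon)$ gives equality.

Now suppose $n\,C(P,Q)\to\Gamma_{\rm maj}$ along a sequence of separated pairs with $n\ge2$. Then all three terms tend to zero. So under $p$, the law of $\log(q/p)$ converges to the law with mass $\varepsilon$ at $2\log c$ and mass $1-\varepsilon$ at $-2\log c$.

The variable $\log(q/p)$ is a sum of $n$ i.i.d. terms. The probability that any term equals $-\infty$ tends to zero, so we may replace such values by $0$. After passing to a subsequence, there are two cases.

- If $n\to\infty$, the limit is infinitely divisible, as is every weak limit of such sums [18, Ch. XVII]. But a bounded infinitely divisible law is a point mass.
- If $n$ is constant, the summands $Y$ are tight, because $\mathbb P(Y>K)^n\le\mathbb P(\log(q/p)>nK)$ and likewise for the lower tail. The limit is then a nondegenerate $n$-fold convolution power, which has at least three support points.

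Both cases are contradictions.

*(b)* Taking $\lambda=0.6954$ in (8) gives $\Gamma_n\le\Gamma_\infty\le0.0853$. By (7), it suffices to prove the lower bound for $n=2$.

Ahlswede and Katona [19] proved that, among graphs with given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-clique or the complement of one. Here a quasi-clique is a clique, one further vertex joined to part of it, and isolated vertices.

Let $f$ be a symmetric $[0,1]$-valued kernel and let $X,X'$ be i.i.d. Put $g(x)=\mathbb Ef(x,X')$ and $\tau=\mathbb Eg(X)$. Applying the theorem to large random graphs sampled from $f$ gives

$$
\mathrm{Var}\,g(X)\le\max\{v(\tau),v(1-\tau)\},\qquad v(\tau)=\tau^{3/2}-\tau^2. \tag{10}
$$

For $\tau\ge1/2$, the maximum is $v(\tau)$. Indeed, with $x=\sqrt\tau$ and $z=\sqrt{1-\tau}$, we have $v(\tau)-v(1-\tau)=(x-z)(1-x)(1-z)$.

Let $(P,Q)$ be $2$-separated, and let $f$ be its symmetrized test. Join $\sqrt P$ to $\sqrt Q$ by the unit-speed great-circle arc $\sqrt{P_s}$, $0\le s\le\omega$, where $\cos\omega=\sum\sqrt{PQ}$. For $0<s<\omega$, the score $\partial_s\log P_s$ has mean $0$ and variance $4$ under $P_s$. Let $g_s$ and $\tau(s)$ be the quantities above under $P_s$. Then

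$$
|\tau'(s)|=2\,\big|\mathrm{Cov}_{P_s}(g_s,\partial_s\log P_s)\big|\le4\sqrt{\mathrm{Var}_{P_s}\,g_s}.
$$

Since $\tau(0)\le\varepsilon$ and $\tau(\omega)\ge1-\varepsilon$, inequality (10) implies

$$
\omega\ge2\int_{1/2}^{1-\varepsilon}\frac{d\tau}{4\sqrt{v(\tau)}}=2\Big(\arcsin\big((1-\varepsilon)^{1/4}\big)-\arcsin\big(2^{-1/4}\big)\Big).
$$

At $\varepsilon=1/3$, this exceeds $0.2583$. By (9),

$$
2C(P,Q)\ge-2\log\cos\omega\ge\omega^2+\omega^4/6>0.0674 .
$$

*(c)* For the upper bound, take $\lambda=1-(\log L)/L\in[1-1/e,1]$ in (8). We have $\varepsilon\le\lambda_0\le\lambda$ and $(\log L)^2/L\le4/e^2\le\lambda$. Hence

$$
I(\lambda,\lambda_0)\le\lambda L=L-\log L,\qquad I(\lambda,L)\le L-\lambda\log L-\lambda\le L-\log L .
$$

For the lower bound, Proposition 5 and (6) give, for every $b\ge1$,

$$
\Gamma_b\ge\frac b{b+1}\Big(L-\log\big(2e(b+1)\big)\Big).
$$

With $b+1=\lceil L\rceil\le2L$, the right side is at least $L-1-\log(4eL)\ge L-\log L-4$. ∎

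### A.4 Hilbert Spaces

**Proof of Theorem 6.** Put $\gamma=\eta/5$. Choose $h\ge2$ with $\sqrt{h/(h-1)}\le1+\gamma$, and choose an integer $b\ge k_0(h,\gamma)$. Pass to blocks, so that $A$ reads $b$ of $M=bt'$ observations. By (4), we can choose $n_0$ and $t_0$ so that $t'\ge\max\{(1-\gamma)t,\,4b\}$.

Fix a countable dense set $\mathcal Z$, put $r'=(1+\gamma)r$, and define

$$
\mathcal C=\Big\{z\in\mathcal Z:\ D\big(\mathbf 1\{\|A-z\|>r'\}\big)<(1-2\gamma)t'L\Big\}.
$$

*Step 1: any $h$ points of $\mathcal C$ lie in a ball of radius $r'$.* Suppose $z_1,\dots,z_h\in\mathcal C$ do not. Then each output $A(X_S)$ is farther than $r'$ from some $z_j$. Take feasible weights $w^j$ witnessing $z_j\in\mathcal C$, and let $P_j(i)=w_i^j/M$. Feasibility gives

$$
\sum_{S\in\mathcal S}\min_jP_j^b(S)\le h\varepsilon .
$$

Apply Lemma 9 with $R$ uniform on $[M]$ and $c=(1-2\gamma)L/b$. Since $R'\le2R$, a draw from $(R')^b$ has a repeated index with probability at most $b^2/M\le1/4$. Therefore

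$$
h\varepsilon\ge\tfrac14e^{-b(c+\gamma(c+1))}\ge\tfrac14e^{-(1-\gamma)L-\gamma b}.
$$

This says that $\gamma L\le\gamma b+\log(4h)$, which is false once $\varepsilon_0$ is small enough.

*Step 2: all of $\mathcal C$ lies in a ball of radius $(1+\gamma)r'$.* This is the standard core-set bound for balls (see [20]), and we include the short argument. Let a finite subset of $\mathcal C$ have a smallest enclosing ball of radius $s$. The center is the mean of a distribution supported on points of the subset at distance $s$ from it. Draw $z_1,\dots,z_h$ independently from this distribution, and let $\bar z$ be their average. By Step 1,

$$
\Big(1-\frac1h\Big)s^2=\mathbb E\,\frac1h\sum_j\|z_j-\bar z\|^2\le(r')^2 .
$$

So $s\le(1+\gamma)r'$. Weak compactness of closed balls extends this from finite subsets to $\mathcal C$.

*Step 3: the estimator.* Let $T$ be the first point of $\mathcal Z$ within $(1+\gamma)r'+\gamma r$ of every point of $\mathcal C$. It exists by Step 2.

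Fix $z^*\in\mathcal Z$ with $\|z^*-\theta\|\le\gamma r$. If $z^*\in\mathcal C$, then

$$
\|T-\theta\|\le\big((1+\gamma)^2+2\gamma\big)r\le(1+\eta)r .
$$

Since $\mathbb P(\|A-z^*\|>r')\le\varepsilon$, Theorem 1 gives

$$
\mathbb P(z^*\notin\mathcal C)\le(1+t'L)\,e^{-(1-2\gamma)t'L}\le e^{-(1-3\gamma)t'L}\le\varepsilon^{(1-\eta)t}.
$$

The middle inequality holds when $\varepsilon_0$ is small enough. ∎
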